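# FORESEEING FAULTS, COMPLETING MORE: A PERCOLATION THRESHOLD FOR ROBOT FLEETS WITH BOUNDED ROTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner that knows which robots are about to stall can route around them. We determine when this knowledge can be worth more than a constant factor in lifelong multi-agent path finding. Failures cascade along queues, goals are i.i.d. and revealed online, and an optimal planner receives a calibrated forecast of each robot's next attempt. Forecasts are independent across robots and steps. When cyclic rotations have bounded length, the answer depends on one number: the probability that a robot is forecast to succeed with certainty. Below the site-percolation threshold of the square lattice, about 0.593, forecasts raise optimal throughput by at most a constant factor, uniformly over grid maps, fleet sizes, and goal distributions. At the threshold, the worst-case gain on $N$ cells is $\Omega(N^{1/5})$. Above it, for robots that still fail sometimes, the gain lies between $\Omega(N/\log N)$ and $O(N)$. The constant bound is achieved by a planner that estimates no reliabilities: it replays a simulated fleet and uses decoy goals to avoid fleet-wide synchronization. With unbounded rotations, every nonconstant forecast has worst-case gain $2^{\Theta(N)}$.

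## 1 INTRODUCTION

Imagine that every warehouse robot runs a self-test before each move and reports its chance of success. How many more tasks could the best planner complete with these reports? A report concerns one robot and one step, and a failed move can be retried. This suggests a modest gain. However, a robot in a crowded fleet moves only if the whole queue ahead of it moves, and the planner can choose among exponentially many queues.

Anonymous (2027) found that giving exact individual reliabilities to one planning rule raises throughput by 7.96% in a room and lowers it by 13.09% in a warehouse. That paper notes that such tests do not measure the value of information to an optimal planner. We bound this value, both for exact reliabilities and for richer information, up to knowledge of the next step's faults.

For fleets with bounded rotations, the answer has a sharp threshold. **The gain is bounded over all maps if and only if the density of robots certain to succeed is below the site-percolation threshold $p_c$.**

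We make three contributions. **A limit:** below the threshold, one planner that sees no forecasts and learns no reliabilities achieves a constant fraction of the informed optimum. The constant is independent of the map, the number of robots, and the goal distribution. **A replay method:** we execute a simulated policy with constant slowdown, although its decisions depend on goals that the real fleet reveals late. **Converse constructions:** a map with two doors gives a polynomial gain at the threshold and a nearly linear gain above it. A ring shows that the rotation bound cannot be dropped.

## 2 A FLEET THAT FORECASTS ITS OWN FAULTS

**Motion.** We use the execution rule of Anonymous (2027). A map is a finite connected set $V\subset\mathbb Z^2$ with four-neighbor adjacency, holding $n$ robots on distinct cells. A legal proposal gives each robot a wait or an adjacent target, with distinct targets and no swaps. Its movers form disjoint paths and cycles.

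On a path $v_0,\dots,v_k$, cell $v_0$ is empty and the robot on $v_j$ targets $v_{j-1}$. Exactly the robots before the first actuator failure move. A cycle rotates only if all its members succeed.

We allow cycles of at most $L$ robots, where $1\le L\le\infty$. Taking $L=1$ forbids rotations, and $L=\infty$ is the original rule. Path lengths are never restricted.

**Tasks.** All goals are independent draws from a common law $\mu$ on $V$. A robot completes one task when it ends a step on its current goal. Only then is its next goal revealed. A planner's throughput is

$$J=\liminf_{T\to\infty}\frac1T\,\mathbb E[\text{tasks completed in }T\text{ steps}].$$

**Forecasts.** Before step $t$, robot $i$ draws a forecast $s_i(t)\in[0,1]$ from a law $\pi_i$, independently across robots and steps. Given the forecasts, actuators succeed independently with probabilities $s_i(t)$. Physically, this is the original model with reliabilities $q_i=\mathbb E s_i(t)$. A constant forecast supplies the exact reliability. A forecast in $\{0,1\}$ supplies the next fault itself.

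**Two kinds of planner.** A *blind* planner observes positions and revealed goals. An *informed* planner also observes all forecasts up to and including the current step. Both may randomize, use their whole history, and know the laws. Their supremal throughputs are $J^{\rm bl}$ and $J^{\rm inf}$.

Let $\Gamma_N(\pi,L)$ be the supremum of $J^{\rm inf}/J^{\rm bl}$ over maps with at most $N$ cells, initial placements, and goal laws, when every $\pi_i=\pi$. We set $0/0=1$.

## 3 WHAT FORECASTS ARE WORTH

**Theorem 1 (The threshold).** *Fix a forecast law $\pi$ with mean $q\in(0,1)$ and a rotation bound $L<\infty$. Then $\Gamma_N(\pi,L)=O(N)$, and*

$$\Gamma_N(\pi,L)=\begin{cases}O(1),&\pi(\{1\})<p_c,\\ \Omega(N^{1/5}),&\pi(\{1\})=p_c,\\ \Omega(N/\log N),&\pi(\{1\})>p_c.\end{cases}$$

*If $\pi$ is not a point mass, then $\Gamma_N(\pi,\infty)=2^{\Theta(N)}$. Implied constants depend only on $\pi$ and $L$.*

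For example, with bounded rotations, seeing the next faults of identical robots gives a bounded gain exactly when $q<p_c$. Forecasts that are never certain give a bounded gain at every $q<1$.

The bounded case follows from a stronger statement, in which robots may differ and the planner does not know their laws.

**Theorem 2 (One blind planner for a class of fleets).** *Fix $a,\eta\in(0,1)$, $0\le p<p_c$, and $L<\infty$. There is a constant $C=C(a,\eta,p,L)$ with the following property. For every map, initial placement, and goal law, a single blind planner achieves $J\ge J^{\rm inf}/C$ on every fleet satisfying*

$$q_i\ge a\quad\text{and}\quad\pi_i\big((1-\eta,1]\big)\le p\qquad\text{for all }i.\tag{1}$$

**Where the threshold comes from.** An executed path carries a vacancy from one end to the other in a single step. Crossing a certain robot carries no risk. Above $p_c$, certain robots form long connected routes, so an informed planner can send a vacancy across the map at once. Below $p_c$, long routes typically contain a positive fraction of risky robots. Executed paths then have exponentially small length tails, and a blind planner can afford to reproduce them one move at a time. Appendices B and C give the proofs.

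**Corollary 1 (Nearly certain forecasts).** *Fix $a$ and $L<\infty$, and let $\eta\to0$. For $p=0$, Theorem 2 holds with $C=O(\eta^{-1}\log(1/\eta))$. Conversely, if forecasts equal $1-\eta$ with probability $4/5$ and $1/2$ otherwise, some instance has $J^{\rm inf}/J^{\rm bl}=\Omega(\eta^{-1}/\log(1/\eta))$.*

The first part covers exact individual reliabilities in $[a,1-\eta]$. Under a rotation bound, it limits their advantage over our non-learning planner, at whatever decision interface they are used.

## 4 MATCHING A PLANNER WITHOUT ITS INFORMATION

The blind planner simulates an informed planner on a *reference fleet*, starting from the real initial placement. Each reference robot has forecast $1$ with probability $p$ and $1-\eta$ otherwise. The simulation uses private randomness, and the real robots copy its executed moves.

Online goals are the obstacle. Any simulated decision may depend on the newest goal of any robot. That goal is unknown until the real robot catches up. Waiting for everyone would charge each step the largest delay on the map, which grows with the map. We avoid this wait as follows.

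**Replay jobs locally.** Simulated step $t$ partitions $V$ into *jobs*:

- Each executed path prefix, together with its vacancy, is a job. The real robots move one at a time, starting next to the vacancy, and each retries until it succeeds.
- Each executed cycle is a job. The real robots retry the rotation until it succeeds.
- Every remaining cell is a job that idles for one step.

Write $B_t(v)$ for the job containing $v$, $W_t(v)$ for its real duration, and $\tau_t(v)$ for its real finishing time. Set $\tau_t(v)=0$ for $t\le0$.

**Cover late goals with decoys.** Let $o\in\mathbb Z^2$ be a coordinatewise median of $\mu$, and put $\delta(v)=\|v-o\|_\infty$. Each simulated robot receives its real counterpart's goals in order, beginning with the initial goal. Call these goals *genuine*.

Suppose it completes a genuine goal $v$ at simulated step $u$. Every goal assigned to it at the end of steps $u,\dots,u+\delta(v)-1$ is a *decoy*, drawn privately from $\mu$. Its first assignment at the end of a later step is the next genuine goal.

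Because $o$ is a median, each decoy lies at distance at least $\delta(v)$ from $v$ with probability at least $1/2$. Two decoys therefore suffice on average, however long the delay is.

**Wait only for what is needed.** The planner generates simulated step $t$ at real time

$$S_t=\max_{v\in V}\ \tau_{t-1-\delta(v)}(v).\tag{2}$$

A job starts once it has been generated and its cells have finished the preceding step:

$$\tau_t(v)=\max\Big\{S_t,\ \max_{u\in B_t(v)}\tau_{t-1}(u)\Big\}+W_t(v).\tag{3}$$

Robots outside active jobs wait. Cells at distance $d$ from $o$ may thus lag by $d$ simulated steps. There are only $O(d)$ such cells, so their contributions to the delay form a convergent series. This removes the dependence on map size.

## 5 WHY CERTAINTY CAN MULTIPLY THROUGHPUT

**A two-door construction.** The map $D(m,h)$ consists of two rooms,

$$\{0,\dots,m\}\times\{1,\dots,h+1\}\quad\text{and}\quad\{0,\dots,m\}\times\{-h-1,\dots,-1\},$$

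and two doors, $(0,0)$ and $(m,0)$. We take $m\ge2$ and $2m>L$. Goals are uniform on the two stations $z^\pm=(0,\pm1)$. Initially every cell except the left door holds a robot.

A robot standing in a door can finish crossing only after the vacancy has traveled around through the other door. A blind planner moves the vacancy $O(1)$ cells per step on average, so its throughput is $O(1/m)$.

An informed planner shuttles one robot between the stations. Above $p_c$, rooms of height $\Theta(\log m)$ contain a complete detour of certain robots with constant probability. Throughput is then $\Omega(1)$ on $\Theta(m\log m)$ cells. At $p_c$, the vacancy can jump distance $r$ after an expected wait of $O(\sqrt r)$, which still gives a polynomial gain.

**A ring with choices.** For $L=\infty$, take a full ring that splits and rejoins $k$ times. Bringing a new robot to a station requires rotating the whole ring. Choosing the better branch at every split multiplies the success probability by $\kappa^k$ for a constant $\kappa>1$ (Appendix C.4).

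## 6 RELATED WORK

**The value of foresight.** Comparing informed and uninformed optimal decisions is the subject of prophet inequalities (Krengel & Sucheston, 1977). Merlis et al. (2024) study such ratios for reward lookahead in general Markov decision processes. Pla et al. (2026) study the complexity of planning with transition lookahead. Our forecasts are a form of one-step transition lookahead, and our constant is independent of the exponentially large state space. Following a simulated run of an adaptive policy is a standard device for bounding adaptivity gaps (Gupta et al., 2017).

**Execution with delays.** The motion model and its path and cycle laws are taken from Anonymous (2027). The same laws occur in failure-aware kidney exchange (Dickerson et al., 2013). Executing a plan by preserving the order of cell visits follows Ma et al. (2017) and Hönig et al. (2019). Zahrádka et al. (2026) learn when replanning helps, and Ma (2021) gives competitive bounds for online robot arrivals.

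Constant slowdown for asynchronous simulation on a fixed bounded-degree network goes back to Berman & Simon (1988). Our exponential-moment calculation is of this familiar kind. Here, however, the local dependencies are adaptive and unbounded in size, and goals create global dependencies. To our knowledge, the median-based decoy rule and the threshold theorem are new.

**Percolation.** Our criterion parallels Kesten's (1986) criterion for a positive time constant in first-passage percolation. Proposition 2 uses the sprinkling argument of Aizenman et al. (1983). The one-arm estimate in Appendix C.3 is due to van den Berg & Kesten (1985), and the gluing of crossings in Appendix C.2 is standard.

## 7 CONCLUSION AND LIMITATIONS

With bounded rotations, one-step reliability information has bounded value until certain robots reach the percolation threshold. Above it, the worst-case gain is within a logarithmic factor of the number of cells.

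These are worst-case statements with unlimited planning time. The constants are large and do not predict percentage gains on benchmarks. The constructions have at most one vacancy. They also use forecasts that change at every step, so they do not show a large gain from fixed, learnable reliabilities. We do not treat correlated faults, multi-step forecasts, or robot-specific goal laws. The exponent at $p_c$ and the logarithmic gap above it remain open.

## AI USE STATEMENT

An AI system produced this paper. It reports no experiments, and its proofs have not been machine-checked.

## A PERCOLATION FACTS

Declare each site of $\mathbb Z^2$ open independently with probability $p$. We use the following classical results (Russo, 1981; Kesten, 1982; Bollobás & Riordan, 2006). The positive constants $A,\beta$ depend only on $p$.

- **(P1)** If $p<p_c$, a given site lies in an open cluster of at least $k$ sites with probability at most $Ae^{-\beta k}$.
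- **(P2)** If $p>p_c$ and $w,h\ge1$, the rectangle $[0,w]\times[0,h]$ has an open left-to-right crossing with probability at least $1-Awe^{-\beta h}$.
- **(P3)** If $p=p_c$, every square has an open left-to-right crossing with probability at least an absolute constant $c_*>0$.

Harris's inequality says that increasing events are positively correlated. The BK inequality says that two increasing events occur on disjoint sets of sites with probability at most the product of their probabilities (van den Berg & Kesten, 1985). Finally, $p_c<4/5$ (Wierman, 1995).

## B PROOFS OF THE UPPER BOUNDS

### B.1 The reference fleet

**Proposition 1 (Domination).** *The reference fleet has $J^{\rm inf}$ at least that of any fleet satisfying (1).*

*Proof.* The reference law stochastically dominates each $\pi_i$. Given a reference forecast $s_i^*$, we can therefore sample $s_i\le s_i^*$ with marginal law $\pi_i$, independently across robots and steps.

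Feed these values to a planner for the other fleet. Declare each robot failed independently with probability $1-s_i/s_i^*$. Cancel the moves that these failures would cancel, and propose the rest. The executed moves are those of the original proposal when a robot must pass both the artificial and the actual trial. It passes both with probability $s_i$. Positions and goals thus have the same law as on the other fleet. □

**Proposition 2 (Jobs are small).** *There are $C_0\ge1$ and $c\in(0,1]$, depending only on $p$ and $\eta$, such that every informed planner on the reference fleet satisfies*

$$\Pr\big(|B_t(v)|\ge k\mid\text{history through step }t-1\big)\le C_0e^{-ck}.\tag{4}$$

*For $p=0$ and $\eta\le1/2$, one can take $C_0=2$ and $c=\eta$.*

*Proof.* Fix the history and $k\ge2$. Call an occupied cell open if its robot's step-$t$ forecast is $1$. Give all other sites independent states, open with probability $p$. This is site percolation on $\mathbb Z^2$.

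Now fix the forecasts and the proposal, and suppose $|B_t(v)|\ge k$ is possible. We find a connected set $X$ of $k-1$ occupied cells, containing $v$ or a neighbor of $v$, whose robots must all succeed for this event to occur.

- If $v$ lies on a proposed cycle, take $k-1$ consecutive cells including $v$.
- If $v=v_j$ on a proposed path, the first $b=\max(j,k-1)$ movers must succeed. Take $X=\{v_{b-k+2},\dots,v_b\}$.

If $X$ has at least $\epsilon(k-1)$ closed cells, its robots all succeed with probability at most $(1-\eta)^{\epsilon(k-1)}$. Otherwise the following event $E$ holds: some connected set of $k-1$ sites, containing $v$ or a neighbor, has fewer than $\epsilon(k-1)$ closed sites.

Choose $\sigma\in(0,1)$ with $p+(1-p)\sigma<p_c$, and open each closed site independently with probability $\sigma$. Given $E$, a fixed witness becomes entirely open with probability at least $\sigma^{\epsilon(k-1)}$. Applying (P1) at the increased density gives

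$$\sigma^{\epsilon(k-1)}\Pr(E)\le5Ae^{-\beta(k-1)}.$$

Choose $\epsilon>0$ with $\sigma^{-\epsilon}\le e^{\beta/2}$. The probability in (4) is then at most $(1-\eta)^{\epsilon(k-1)}+5Ae^{-\beta(k-1)/2}$. When $p=0$, every cell of $X$ is closed, and the bound is $(1-\eta)^{k-1}\le2e^{-\eta k}$. □

### B.2 Correctness of the replay

**Proposition 3 (Replay and decoys).** *The procedure of Section 4 is a legal blind planner. Its simulated run has the law of the informed planner's run with i.i.d. goals. Let $Y_t$ count all simulated completions through step $t$, and let $G_t$ count the genuine ones. The real fleet has completed at least $G_t$ tasks by time $\max_v\tau_t(v)$, and $\mathbb EY_t\le3\,\mathbb EG_t$.*

*Proof.* **Law.** The simulated run is a function of the goal streams and private randomness. It does not depend on real failures. Its past determines whether an assignment is genuine or a decoy. In both cases, the assigned goal is a previously unused draw from $\mu$, independent of that past.

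**Legality.** By (3), jobs sharing a cell run in order without overlap. Simultaneous jobs therefore have disjoint cells. By induction, each job starts with the simulated occupants before its step and ends with those after it. Each attempted action is a move into an empty cell or a rotation of at most $L$ robots.

**Real completions.** Let $g_1,g_2,\dots$ be one robot's real goals, completed in simulation at steps $u_1<u_2<\cdots$. The real robot stands on $g_j$ at time $\tau_{u_j}(g_j)$. These times increase strictly, because the robot's consecutive jobs share a cell and each lasts at least one step. By induction, it has completed at least $j$ tasks by time $\tau_{u_j}(g_j)$. This remains true if it happens to reach some real goals early.

**Availability of goals.** In particular, $g_{j+1}$ is known by time $\tau_{u_j}(g_j)$. Simulated step $t$ uses this goal only if $u_j+\delta(g_j)\le t-1$. In that case (2) gives $\tau_{u_j}(g_j)\le S_t$. The times $S_t$ are nondecreasing and depend only on jobs of earlier steps. Hence, by induction on $t$, the planner can generate step $t$ at time $S_t$.

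**Decoys.** Suppose a genuine goal $v$ is completed at step $u$. In some coordinate, $v$ differs from $o$ by $\delta(v)$. With probability at least $1/2$, a fresh goal lies at or beyond $o$ in that coordinate, as seen from $v$. Such a goal cannot be completed before step $u+\delta(v)$, so it is the last decoy in this run of decoys. Conditional on the past, each genuine completion is therefore followed by at most two decoys in expectation. Every decoy completed by step $t$ follows a genuine completion by step $t$. Summing gives $\mathbb E(Y_t-G_t)\le2\,\mathbb EG_t$. □

### B.3 Constant slowdown

**Proposition 4 (Replay speed).** *Assume (4) and $q_i\ge a$, and put $\alpha=a^L$. There is $\gamma=O\big(\log(2C_0/c)/(\alpha c)\big)$, with an absolute implied constant, such that*

$$\Pr\big(\max_v\tau_t(v)>\gamma t\big)\le|V|e^{-t}\qquad\text{for all }t\ge1.$$

*Proof.* Every real attempt uses fresh actuator draws. Given the simulated run, job durations are therefore independent. The duration of a job $B$ is stochastically dominated by a sum of $|B|$ independent geometric variables on $\{1,2,\dots\}$ with parameter $\alpha$.

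Put $\theta=\alpha c/4$. One such variable $Z$ satisfies

$$\mathbb Ee^{\theta Z}=\frac{\alpha}{e^{-\theta}-1+\alpha}\le\frac1{1-c/4}\le e^{c/2}.$$

Let $\mathcal F_{t-1}$ contain the simulated history and all job durations through step $t-1$. Both $S_t$ and $\tau_{t-1}$ are $\mathcal F_{t-1}$-measurable. Bound (4) holds conditionally on $\mathcal F_{t-1}$, since earlier durations do not affect the simulation. With $C_1=2C_0/c$, every integer $d\ge0$ satisfies

$$\mathbb E\big[e^{\theta W_t(v)}\mathbf 1\{|B_t(v)|>d\}\mid\mathcal F_{t-1}\big]\le\sum_{k>d}C_0e^{-ck/2}\le C_1e^{-cd/2}.$$

Jobs are connected, so $u\in B_t(v)$ implies $|B_t(v)|>\|u-v\|_\infty$. Exponentiate (3) and bound the maximum by a sum:

$$\mathbb Ee^{\theta\tau_t(v)}\le C_1\Big(\mathbb Ee^{\theta S_t}+\sum_{u\in V}e^{-c\|u-v\|_\infty/2}\,\mathbb Ee^{\theta\tau_{t-1}(u)}\Big).\tag{5}$$

At most $8d+1$ sites lie at sup-distance $d$ from a given site. Define

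$$C_2=\sum_{d\ge0}(8d+1)e^{-cd/2}=O(c^{-2}),\qquad\Lambda=C_1(19+C_2)\ge2.$$

We claim that $\mathbb Ee^{\theta\tau_t(v)}\le\Lambda^t$ for all $v$ and $t\ge0$. This is clear for $t=0$. If it holds before step $t$, then (2) gives

$$\mathbb Ee^{\theta S_t}\le1+\sum_{d=0}^{t-2}(8d+1)\Lambda^{t-1-d}\le19\Lambda^{t-1},$$

because $\sum_{d\ge0}(8d+1)2^{-d}=18$. Substituting into (5) proves the claim. Take $\gamma=(1+\log\Lambda)/\theta$, and apply Markov's inequality and a union bound over $v$. □

### B.4 Assembling the bounds

*Proof of Theorem 2.* Let $J^*$ be the informed optimum of the reference fleet. Simulate a planner with throughput at least $J^*/2$. This choice does not depend on the real fleet's laws. For $t=\lfloor T/\gamma\rfloor$, Propositions 3 and 4 and the bound $G_t\le nt$ give

$$\mathbb E[\text{real tasks by time }T]\ge\tfrac13\mathbb EY_t-nt|V|e^{-t}.$$

Real throughput is thus at least $J^*/(6\gamma)$. Proposition 1 completes the proof with $C=6\gamma$. □

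If $\pi(\{1\})<p_c$, then $\pi((1-\eta,1])<p_c$ for some $\eta\in(0,1)$. This gives the bounded case of Theorem 1. Taking $C_0=2$ and $c=\eta$ gives the upper bound in Corollary 1.

For the remaining upper bounds of Theorem 1, simulate any informed planner with the true law $\pi$ and set $\delta\equiv0$. There are then no decoys. Replaying $t$ steps takes time dominated by a sum of $Nt$ independent geometric variables with parameter $\alpha=q^{\min(L,N)}$. This is at most $2Nt/\alpha$ with probability tending to one as $t\to\infty$. Hence

$$\Gamma_N(\pi,L)\le2Nq^{-\min(L,N)}.$$

## C PROOFS FOR THE CONSTRUCTIONS

### C.1 The two-door map

**Proposition 5 (Blind throughput).** *On $D(m,h)$, if every robot has reliability $q<1$, then $J^{\rm bl}\le 2q/((1-q)m)$.*

*Proof.* A cycle through one door must use both doors and has more than $2m>L$ cells. Thus no permitted rotation touches a door.

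There is one vacancy, so each proposal has at most one path. For a blind planner, this path executes at least $k$ moves with probability at most $q^k$. Order its moves from the vacancy outward. Over $T$ steps, the vacancy traces a walk whose length $M$ satisfies $\mathbb EM\le Tq/(1-q)$.

Say that a robot *crosses* when it enters a door from one room and next leaves it into the other. While it occupies the door, the vacancy must travel between that door's two neighbors through the other door. This takes at least $2m$ moves. Crossings of the same door use disjoint parts of the walk, so the two doors have at most $M/m$ crossings in total.

Each completion reveals a goal at the opposite station with probability $1/2$. All but at most $n$ of these opposite goals are completed by time $T$, and each completed one requires its own crossing. The expected number of tasks is therefore at most $2(\mathbb EM/m+n)$. □

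**The informed shuttle.** Call the robot initially on $z^+$ the courier. One *leg* has three phases:

1. The courier enters the left door, leaving the vacancy on $z^+$.
2. The vacancy travels to $z^-$ without using the left door.
3. The courier moves to $z^-$, leaving the vacancy in the left door.

The next leg is the mirror image. Every two legs complete at least one task. Robots have the same law and forecasts are fresh, so leg durations are i.i.d. If phase 2 has expected duration at most $t_0$, the elementary renewal theorem gives

$$J^{\rm inf}\ge\frac1{2(t_0+2/q)}.\tag{6}$$

### C.2 Above the threshold

**Proposition 6 (Open detours).** *Fix $p>p_c$, and let $r$ be the least number of the form $2\cdot4^j$, $j\ge0$, with $r\ge\beta^{-1}\log m$. There is $c_p>0$ such that, for all large $m$, any two cells of $D(m,2r)$ other than the left door are joined by an open path avoiding that door with probability at least $c_p$.*

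*Proof.* By (P2), a room has an open horizontal crossing with probability at least $1-A/m\ge1/2$. We connect an arbitrary cell $x$ of the room to this crossing.

For $m\ge2r$, the room contains a square of side $r$ with corner $x$. Translate and reflect coordinates so that this square is $[0,r]^2$ and $x=0$. For $2^{j+1}\le r$, let

$$Q_j=\begin{cases}[0,2^{j+1}]\times[0,2^j],&j\text{ even},\\ [0,2^j]\times[0,2^{j+1}],&j\text{ odd}.\end{cases}$$

Require $Q_0$ to be entirely open and every $Q_j$ to have an open crossing in its long direction. Consecutive crossings meet. The last is a horizontal crossing of $[0,r]\times[0,r/2]$. Also require an open vertical crossing of the whole room within columns $0,\dots,r$. It meets both the last crossing and every horizontal crossing of the room.

Each required rectangle has aspect ratio two, and their scales are distinct powers of two. Each crossing has positive probability, and by (P2) the failure probabilities are summable over all scales. Harris's inequality therefore bounds the probability of all these events below, independently of $m$ and $x$.

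Impose these events for the room neighbors of the right door and for the given cells that lie in rooms. Require also that the right door be open and that both rooms be crossed horizontally. Harris's inequality finishes the proof. □

Suppose $\pi(\{1\})>p_c$. Call a cell open if its robot has forecast $1$, and give the vacancy an independent dummy state. In phase 2, wait until an open detour to $z^-$ exists, and propose it. It executes in full, so $t_0\le1/c_p$. Proposition 5 and (6) give a ratio $\Omega(m)$ on $\Theta(m\log m)$ cells. Thus $\Gamma_N=\Omega(N/\log N)$.

For the lower bound in Corollary 1, call a cell open if its forecast is $1-\eta$. The density is $4/5>p_c$. Use the largest map of Proposition 6 with at most $1/\eta$ cells, so that $m=\Theta(\eta^{-1}/\log(1/\eta))$. At each step of phase 2, propose an open detour from the current vacancy to $z^-$ if one exists. It executes in full with probability at least $(1-\eta)^{1/\eta}\ge1/4$. Proposition 6 applies wherever a partial execution leaves the vacancy, so $t_0\le4/c_{4/5}$. Since $q\in[1/2,9/10]$, the ratio is $\Omega(m)$, uniformly in $\eta$. □

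### C.3 At the threshold

Suppose $\pi(\{1\})=p_c$, and again call cells with forecast $1$ open. Let $\xi_r$ be the probability of a path from the origin to the boundary of $[-r,r]^2$ whose sites other than the origin are open.

A self-avoiding horizontal crossing of this square visits one of the $2r+1$ sites in its middle column. From that site it has two arms, disjoint apart from the site itself, each reaching sup-distance $r$. By (P3) and the BK inequality, $c_*\le(2r+1)\xi_r^2$. Hence $\xi_r=\Omega(r^{-1/2})$. By symmetry, each of the eight closed half-sides of the square is reached from the origin by such a path, inside the square, with probability at least $\xi_r/8$.

Take $r=k^2$, $m=k^3$, and the map $D(m,4r)$, which has $\Theta(k^5)$ cells. In phase 2, first bring the vacancy to column $r$ of the room's middle row by single moves.

Now consider the square of radius $r$ around the vacancy. Wait for an open path inside it to the half of its right side that points toward the middle row, and execute that path. On the middle row, use either half. The vacancy advances exactly $r$ columns and stays within $r$ rows of the middle, so every square used lies inside the room. After $k-2$ jumps it reaches column $m-r$. Each jump has expected waiting time at most $8/\xi_r=O(k)$.

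Take the vacancy through the right door by single moves, cross the other room in the same way, and finish at $z^-$ by single moves. There are $O(r)$ single moves, each of expected duration $1/q$. Thus $t_0=O(k^2)$. By (6), $J^{\rm inf}=\Omega(k^{-2})$, while Proposition 5 gives $J^{\rm bl}=O(k^{-3})$. Therefore $\Gamma_N=\Omega(N^{1/5})$. □

### C.4 Unbounded rotations

Start with the boundary cells of $[0,4k+4]\times[0,4]$. For $j=1,\dots,k$, delete $(4j,4)$ and add the two branches

$$\{4j-1,4j,4j+1\}\times\{3\}\quad\text{and}\quad\{4j-1,4j,4j+1\}\times\{5\}.$$

The map has $13k+16$ cells. Its cycles are $k$ short cycles around the deleted cells and $2^k$ long cycles, each of length $\ell=10k+16$. Fill every cell with a robot, and make goals uniform on the stations $(1,0)$ and $(2,0)$.

A station changes occupant only when a long cycle rotates. At most one long cycle can be proposed per step, and a blind proposal succeeds with probability $q^\ell$. Each success brings at most two robots to a station. Counting opposite-station goals as in Proposition 5 gives $J^{\rm bl}\le4q^\ell$.

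At every split, the informed planner chooses the branch with the larger product of forecasts. Let $U,U'$ be independent products of three forecasts. If $\pi$ is not a point mass, then $\operatorname{Var}U=(\mathbb Es^2)^3-q^6>0$, so

$$\kappa=\mathbb E\max(U,U')/q^3>1.$$

The chosen cycle rotates with probability $q^\ell\kappa^k$, independently at each step. Reversing direction after every success shuttles one robot between the stations. It completes at least one task per two successes. Thus $J^{\rm inf}/J^{\rm bl}\ge\kappa^k/8$. Together with Appendix B.4, this gives $\Gamma_N(\pi,\infty)=2^{\Theta(N)}$ and completes the proof of Theorem 1. □
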